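# Single Index Models with Generative Priors Need No Score Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a signal in the range of a Lipschitz generative model from a single index model with an unknown link. The efficient algorithms of Chen and Liu (2024) require sensing vectors whose entries are i.i.d. from a known density with a sub-Gaussian score function. We attain the same rate without knowing the distribution and without a score function. The sensing vector need only be standardized, satisfy a tail condition, and split into independent blocks, none of which carries more than a small constant fraction of the signal. A bounded number of blocks suffices, and the dependence inside each block is arbitrary. For discrete designs our bound has one additional term, which we show is unavoidable. The algorithm runs in nearly linear time, apart from logarithmically many projections, and handles both first- and second-order links.

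## Introduction

In a single index model (SIM), one observes

$$y_i=f(\mathbf a_i^T\mathbf x^*,w_i),\qquad i=1,\dots,m, \tag{1}$$

where the link $f$ is unknown and $w_i$ is noise. Under a generative prior, $\mathbf x^*\in\mathbb R^n$ lies in the range of an $L$-Lipschitz map defined on a $k$-dimensional ball of radius $r$. Chen and Liu (2024) showed that projecting a score-weighted average onto this range gives error of order $\sqrt{k\log(Lr/\delta)/m}$, where $\delta$ is a resolution parameter.

Their entries must be i.i.d. from a known density $p_0$ whose score $-p_0'/p_0$ is sub-Gaussian. This excludes binary masks, uniform entries and all dependence. It also excludes the two designs in their experiments: the Gamma score $1-4/a$ is heavy-tailed, and the Rayleigh score $a/4-1/a$ has infinite variance.

Our approach rests on a different observation. Regress $y$ on a set of blocks that carries a small part of the signal. The other blocks act as independent noise and smooth the link, and the smoothed link is nearly linear over the short range of the partial index. Each such regression therefore corrects one piece of the current estimate, up to scale. Two crossing partitions of the blocks determine the scales.

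### Related Work

**SIMs with a known score:** Plan and Vershynin (2016) treat Gaussian designs, and Liu and Liu (2022) give a one-projection method for generative priors. For non-Gaussian designs, Stein's identity is used by Yang, Balasubramanian, and Liu (2017) for sparse and low-rank signals. Wei, Yang, and Wang (2019) and Chen and Liu (2024) use it for generative priors. The last of these is the closest work to ours.

**SIMs without a known score:** Correlating $y$ directly with $\mathbf a$ leaves a bias that does not decay with $m$ (Ai et al. 2014; Goldstein and Wei 2019). One can instead estimate the score (Babichev and Bach 2018; Tian 2026), but Tian's sample-splitting bound, for example, inherits the nonparametric error of that estimate. Bruna, Pillaud-Vivien, and Zweig (2023) and Young (2026) analyze gradient descent beyond Gaussian inputs, with a known link and no generative prior.

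**Fitting the link and the index together:** Profiling out the link is classical (Ichimura 1993), as is iterating with a shrinking bandwidth (Hristache, Juditsky, and Spokoiny 2001). Correlating residuals with covariates is the update of the Isotron algorithm for monotone links (Kalai and Sastry 2009). We borrow these ideas. Our Lemma 4 is in the spirit of Hall and Li (1993) and uses the standard Fourier method for local limit theorems. Our chaining argument follows Bora et al. (2017), and our stopping rule is of Lepski type.

### Contributions

- For first-order links, we obtain the rate of Chen and Liu (2024, Theorem 1) for unknown, block-dependent designs. If the blocks are log-concave, or the block indices have bounded Fisher information, the link need only be measurable.
- For designs with no density and links with $d\ge2$ bounded derivatives, the error has an additional term. For independent entries this term is $\|\mathbf x^*\|_\infty^d$. We prove lower bounds matching both terms.
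- We extend the upper bounds to second-order links, given a starting vector correlated with the signal.

To our knowledge, these are the first bias-free guarantees for SIMs with generative priors in which both the link and a non-Gaussian, block-dependent design are unknown.

## Preliminary

### Notations

The generator $G:B^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz, with range $\mathcal R(G)$ and Euclidean projection $\mathcal P_G$. As in earlier work, the projection is assumed exact. Unnormalized generators are treated in Remark 3. For $\delta>0$ and a failure probability $\xi\in(0,1)$, put

$$K=k\log(2+Lr/\delta)+\log(m/\xi).$$

The coordinates are partitioned into known *blocks*, indexed by $l$. A *group* is a union of blocks. For a group $A$, the vector $\mathbf x_A$ agrees with $\mathbf x$ on $A$ and vanishes elsewhere. Define

$$T_A=\langle\mathbf x_A^*,\mathbf a\rangle,\quad \rho=\max_l\|\mathbf x_l^*\|,\quad F(t)=\mathbb Ef(t,w),\quad g_A(t)=\mathbb EF(t+T_A).$$

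### The Assumption on the SIM

**Assumption 1.** *The samples in (1) are i.i.d., $w$ is independent of $\mathbf a$, $|y|\le1$, and $\mathbf x^*\in\mathcal R(G)$. For some $M\ge1$, integer $d\ge2$ and $h_*\ge0$:*

- **(A1)** *The blocks of $\mathbf a$ are independent, $\mathbb E\mathbf a=0$ and $\mathbb E\mathbf a\mathbf a^T=\mathbf I$. Either (a) $\langle\mathbf u,\mathbf a\rangle$ has sub-exponential norm at most $M$ for every unit $\mathbf u$, or (b) the blocks are single coordinates and $\mathbb Ea_j^4\le M$.*
- **(A2)** *For every group with $\|\mathbf x_A^*\|^2\ge1/2$, we have $g_A\in C^d$ and $|g_A^{(i)}|\le M$ for $0\le i\le d$.*
- **(A3)** *For every group with $\|\mathbf x_A^*\|^2\ge\rho$ and every interval $I$ with $|I|\ge h_*$, we have $\mathbb P(T_A\in I)\le M|I|/\|\mathbf x_A^*\|$.*

Set $\mu=g_{[n]}'(0)$ and $\nu=g_{[n]}''(0)$. For smooth links these are the usual quantities $\mathbb EF'(\mathbf a^T\mathbf x^*)$ and $\mathbb EF''(\mathbf a^T\mathbf x^*)$. An unbounded response can be clipped, since this only changes the link.

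The smoothness in (A2) can come from either the design or the link.

**Lemma 1.** *Assume (A1). After enlarging $M$ by an amount depending only on $M$, $d$ and the constant $J$ below, (A2) and (A3) hold in each of the following cases.*

1. *With $h_*=0$ and any measurable link: $\rho^2\le1/(4d+4)$, and the variables $T_l/\|\mathbf x_l^*\|$ with $\mathbf x_l^*\ne0$ either are all log-concave or all have Fisher information at most $J$.*
2. *With $h_*=\rho$ and any design: $F\in C^d$ has its first $d$ derivatives bounded by $M$.*

All proofs are in the appendix.

## The Algorithm and Theory for First-order Links

The algorithm uses constants $s,\gamma,c_1,\varepsilon_0,\rho_0,C_1$, which are fixed in Appendix B. Let $\kappa$ denote clipping to $[-R,R]$, where $R=1/\rho_0$. In case (a), set $\mathbf z=\mathbf a$. In case (b), set $z_j=\kappa(a_j)-\kappa(a_j')$, where $\mathbf a'$ comes from a spare sample. Put

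$$\varepsilon_t=2^{-t}\varepsilon_0,\qquad h_t=(c_1\varepsilon_t)^{1/d},\qquad N_t=\lceil C_1K/\varepsilon_t^2\rceil .$$

**Initialization.** Let $\mathbf v$ and $\mathbf v'$ be the averages of $y\mathbf z$ over two batches of size $N_0$. Set $\mathbf x^{(0)}=\mathcal P_G(\mathbf v)$ and $\hat\lambda=\langle\mathbf v',\mathbf x^{(0)}\rangle$.

**Round $t=0,1,\dots$.** Write $\boldsymbol\theta=\mathbf x^{(t)}$, $h=h_t$ and $N=N_t$. Draw two fresh batches of size $N$.

1. Cut the list of blocks where the cumulative sum of $\|\boldsymbol\theta_l\|^2$ first reaches $i/s^2$, for $i=1,\dots,s^2-1$. Arrange the resulting groups in an $s\times s$ grid. For each row or column $S$, let $\mathbf e_S=\boldsymbol\theta_S/\|\boldsymbol\theta_S\|$.

2. For each such $S$, put $X=\langle\mathbf e_S,\mathbf a\rangle$ and divide $\mathbb R$ into cells $[ch,(c+1)h)$, $c\in\mathbb Z$. Let $\phi_c(x)=((x/h-c)^i)_{i=0}^{d-1}$ on cell $c$, and zero elsewhere. Using the first batch, *keep* cell $c$ if it contains at most $Nh$ points and
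$$\Gamma_c:=\frac1N\sum_i\phi_c(X_i)\phi_c(X_i)^T\succeq\gamma h\mathbf I .$$
Let $\mathcal C$ be the union of the kept cells. On each kept cell, fit $y$ by least squares with a polynomial in $X$ of degree less than $d$. Call the fit $\hat y(\cdot)$, and set it to zero outside $\mathcal C$. On the second batch, compute
$$\mathbf v_S=(\mathbf I-\mathbf e_S\mathbf e_S^T)\frac1N\sum_i\mathbf 1\{X_i\in\mathcal C\}\big(y_i-\hat y(X_i)\big)\mathbf z_{i,S}. \tag{2}$$

3. With $\mathbf P=\sum_{\text{rows}}\mathbf e_S\mathbf e_S^T$, set
$$\mathbf x^{(t+1)}=\mathcal P_G\Big(\hat\lambda\boldsymbol\theta+\sum_{\text{rows}}\mathbf v_S+\mathbf P\sum_{\text{columns}}\mathbf v_S\Big). \tag{3}$$

Stop and return $\hat{\mathbf x}=\mathbf x^{(t)}$ if too few samples remain for round $t$, if some $\boldsymbol\theta_S$ is zero, or if $\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|>2\varepsilon_t$. If there are too few samples to initialize, return any unit vector.

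**Theorem 1.** *Suppose Assumption 1 holds and $\mu\ge\lambda_0>0$. The algorithm's constants and a constant $C$ can be chosen, depending only on $(M,d,\lambda_0)$, so that the following holds. If $\rho\le\rho_0$ and $\delta\le\sqrt{K/m}$, then with probability at least $1-\xi$,*

$$\|\hat{\mathbf x}-\mathbf x^*\|\le C\left(\sqrt{\frac{k\log(2+Lr/\delta)+\log(m/\xi)}{m}}+h_*^d\right). \tag{4}$$

*The algorithm uses $O(m(n+\log m))$ operations and $O(\log(2+m/K))$ projections. It is not given $f$, $h_*$ or the law of $\mathbf a$.*

Negative $\mu$ is handled by changing the sign of $y$. Lemma 1 gives two consequences.

**Corollary 1.** *In case 1 of Lemma 1, the error in Theorem 1 is $O(\sqrt{K/m})$. In case 2, it is $O(\sqrt{K/m}+\rho^d)$, and this bound holds for every value of $\rho$.*

The last assertion holds because the error never exceeds $2$.

**Remark 1.** Consider the setting of Chen and Liu (2024, Theorem 1). A sub-Gaussian score $S_p$ implies finite Fisher information $J$, and $\mu=\mathbb E[yS_p(\mathbf a)^T\mathbf x^*]$. By Cauchy–Schwarz, clipping $y$ at $\tau$ changes $\mu$ by at most $\sqrt J\,\|y\|_{L_q}^{q/2}\tau^{1-q/2}$. A constant clipping level therefore suffices whenever $q>2$, whereas they assume $q>4$. Corollary 1 then gives their rate without knowledge of the density, identical marginals, independence within blocks, or differentiability of the link. For bounded responses it also covers standardized Gamma, Rayleigh and uniform entries, by log-concavity.

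**Remark 2.** We make two assumptions that they do not: the tail condition in (A1), and $\rho\le\rho_0$. The threshold $\rho_0$ does not depend on $m$, $n$ or $k$. Theorem 3(c) shows that some restriction on the signal is necessary once the density is unknown. We have not optimized the constants.

## The Algorithm and Theory for Second-order Links

When $\mu$ may vanish, as in phase retrieval, suppose that a unit starting vector $\mathbf x^{\rm init}$ is available. We make two changes to the algorithm.

First, let $\mathbf v(\mathbf x)$ be the average of $(y-y')\,\kappa(\langle\mathbf x,\mathbf a\rangle)\,\mathbf z$ over a fresh batch of size $N_0$, where $y'$ comes from another spare sample. Initialize with

$$\mathbf x^{(0)}=\mathcal P_G(\mathbf v(\mathbf x^{\rm init})),\qquad \hat\lambda=\tfrac14\langle\mathbf v(\mathbf x^{(0)}),\mathbf x^{(0)}\rangle .$$

Second, when processing a row $S$ in Step 2, replace $y$ by $y\,\kappa(\langle\boldsymbol\theta_A,\mathbf a\rangle)$, where $A$ is a union of $s/4$ other rows. Treat the columns in the same way.

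**Theorem 2.** *Suppose Assumption 1 holds with $d\ge3$, $\nu>0$ and $\nu\langle\mathbf x^{\rm init},\mathbf x^*\rangle\ge\lambda_0>0$. Then the conclusion of Theorem 1 holds for the modified algorithm.*

Chen and Liu (2024, Theorem 2) likewise require a positively correlated iterate.

## Lower Bounds

**Theorem 3.** *In (a) and (b), let $\mathbf a$ be uniform on $\{\pm1\}^n$, $\bar\rho\le1/4$, $n\ge8/\bar\rho^2$ and $Lr\ge1$. Consider all models with $\|\mathbf x^*\|_\infty\le\bar\rho$, $|y|\le1$, $\mu\ge1/4$ and $|F^{(i)}|\le C_d$ for $i\le d$, where $C_d$ is a suitable constant depending only on $d$. In each part there is a generator for which every estimator, on some model, has at least the stated error with probability at least $1/3$.*

*(a) The error is $\varepsilon/2$, for any $\varepsilon\le1/2$ with $C(1+m\varepsilon^2)\le k\log\frac{Lr}{4\varepsilon}\le n/C$. Here $C$ is absolute.*

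*(b) The error is $(\bar\rho/2)^d/4$, for every $m$.*

*(c) Suppose instead that $n\ge2$ and the entries are i.i.d. from an unknown standardized density, whose score and fourth moment are bounded by a suitable absolute constant. Let $|y|\le1$, let $\mu$ be at least a suitable absolute constant, and allow $\mathbf x^*$ to be a coordinate vector. Then the error is $1/\sqrt2$, for every $m$.*

Parts (a) and (b) show that neither term of $\sqrt{K/m}+\rho^d$ can be improved in general.

## Conclusion

For signals spread over independent blocks, the optimal rate in a SIM with a generative prior can be reached using only the first two moments of the design. For binary designs and $d$-smooth links, the worst-case cost of discreteness is of order $\|\mathbf x^*\|_\infty^d$.

## Appendix A: Auxiliary Lemmas

In the proofs, $O(\cdot)$ and $\lesssim$ hide constants depending only on $M$ and $d$. A constant $C'$ may also depend on $\lambda_0$ and on all the algorithm's constants except $C_1$.

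In both cases of (A1), the pairs $(\mathbf a_l,\mathbf z_l)$ are centered and independent across blocks. For unit $\mathbf u$,

$$\mathbb E\langle\mathbf u,\mathbf a\rangle^4+\mathbb E\langle\mathbf u,\mathbf z\rangle^4\lesssim1,\qquad \|\langle\mathbf u,\mathbf z\rangle\|_{\psi_1}\le C',\qquad \|\mathbb E\mathbf z\mathbf a^T-\mathbf I\|\le M\rho_0^2. \tag{5}$$

Since $g_{[n]}(t)=\mathbb Eg_A(t+T_{A^c})$, every group in (A2) satisfies

$$|g_A^{(i)}(0)-g_{[n]}^{(i)}(0)|\le M\|\mathbf x_{A^c}^*\|\qquad(i<d). \tag{6}$$

**Proof of Lemma 1.** In case 1, the density of $T_A$ has total variation at most $V/\|\mathbf x_A^*\|$. Under bounded Fisher information this holds with $V=\sqrt J$, by Cauchy–Schwarz and Stam's inequality $1/I(X+Y)\ge1/I(X)+1/I(Y)$ for independent $X,Y$. Under log-concavity it holds with $V=2$. Indeed, $T_A$ is log-concave, and a log-concave density of variance $\sigma^2$ is unimodal and bounded by $1/\sigma$. This proves (A3).

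For (A2), split $A$ greedily into $d+1$ groups, each of squared signal norm at least $1/(4d+4)$. Putting at most one derivative on each convolution factor bounds the first $d+1$ weak derivatives of $g_A$.

In case 2, (A2) is immediate. By the Berry–Esseen theorem, $\mathbb P(T_A\in I)\lesssim(|I|+\rho)/\|\mathbf x_A^*\|$, which gives (A3). ∎

Call a random vector $\boldsymbol\zeta$ an *$N$-noise* if, for every unit $\mathbf u$ and every $t\ge1$,

$$\mathbb P\big(|\langle\mathbf u,\boldsymbol\zeta\rangle|>C'(\sqrt{t/N}+t/N)\big)\le2e^{-t}.$$

Up to the value of $C'$, this property is preserved by fixed linear contractions and by sums of boundedly many terms, which need not be independent.

**Lemma 2.** *Let $\boldsymbol\zeta$ be an $N$-noise with $N\ge K$. With probability $1-O(e^{-K})$, for all $\lambda>0$ and all $\mathbf b$,*

$$\|\mathcal P_G(\lambda\mathbf x^*+\mathbf b+\boldsymbol\zeta)-\mathbf x^*\|\le\frac4\lambda\big(\|\mathbf b\|+C'\sqrt{K/N}\big)+\delta .$$

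**Proof.** For $i\ge0$, the range has a $2^{-i}\delta$-net of log-cardinality at most $(i+2)K$. Apply the noise bound, with $t$ a large multiple of $(i+1)K$, to all differences between points of nets $i$ and $i+1$. Apply it also to the differences between net $0$ and $\mathbf x^*$. Summing along chains gives

$$|\langle\boldsymbol\zeta,\mathbf x-\mathbf x^*\rangle|\le C'\sqrt{K/N}\,(\|\mathbf x-\mathbf x^*\|+\delta)\qquad\text{for all }\mathbf x\in\mathcal R(G). \tag{7}$$

The range lies on the sphere, so the projection $\mathbf x$ satisfies $\frac\lambda2\|\mathbf x-\mathbf x^*\|^2\le\langle\mathbf b+\boldsymbol\zeta,\mathbf x-\mathbf x^*\rangle$. Combine this with (7). ∎

**Remark 3.** Suppose $G$ is unnormalized and $\alpha\mathbf x^*\in\mathcal R(G)$, with $\alpha$ in a known interval $[\alpha_0,\alpha_1]\subset(0,\infty)$. Compute $\mathcal P_G(t\mathbf v)$ over a geometric grid of ratio $1+m^{-1/2}$ that covers the possible values of $\alpha/\lambda$. Discard outputs of norm below $\alpha_0/2$, normalize the rest, and select the one most correlated with $\mathbf v$.

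To analyze this, apply (7) to $G/\alpha$ and $G/\max(\|G\|,\alpha_0/2)$, both of which are $2L/\alpha_0$-Lipschitz. Let $E=\|\mathbf b\|+C'\sqrt{K/N}$. In our applications, $\lambda$ lies between known constants and $E/\lambda+\delta$ is small. At the grid point nearest $\alpha/\lambda$, the inequality $\|\mathbf x-\alpha\mathbf x^*\|^2\le2\langle t\mathbf v-\alpha\mathbf x^*,\mathbf x-\alpha\mathbf x^*\rangle$ yields a candidate with error $D_0\lesssim E/\lambda+\delta$. The selected error $D$ obeys $\frac\lambda2(D^2-D_0^2)\le E(D+D_0+2\delta)$. Lemma 2 and both theorems therefore persist with larger constants, at the cost of $O(\sqrt m)$ projections per round.

**Lemma 3.** *Let $U=\sum_lU_l$ be a sum over some blocks, where $U_l$ is a centered function of $(\mathbf a_l,\mathbf z_l)$ and $\mathbb EU^2\lesssim1$. Let $Y$ be bounded. Suppose that for these blocks $\mathbb E[Y\mid\mathbf a_l,\mathbf z_l]=q_l(T_l)$, with $|q_l''|\le M$ and $|q_l'(0)-\lambda|\le\tau$. Then*

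$$\mathbb E[YU]=\lambda\,\mathbb E[T_{[n]}U]+O(\rho+\tau).$$

**Proof.** Taylor's formula gives $\mathbb E[YU_l]=\lambda\mathbb E[T_lU_l]+O((\rho+\tau)\|\mathbf x_l^*\|\|U_l\|_{L_2})$. Sum over $l$ and apply Cauchy–Schwarz. ∎

Let $\mathcal F_h$ be the class of functions bounded by $1$ that are polynomials of degree at most $2d$ on each cell. Let $Z$ be standard normal.

**Lemma 4.** *For every $\vartheta>0$ there is $\varsigma=\varsigma(\vartheta,M,d)\in(0,1)$ with the following property. Let $S$ be a group, $\alpha=\|\mathbf x_S^*\|$ and $0<h\le1$. Let $\mathbf e\perp\mathbf u$ be supported on $S$, with $\|\mathbf e\|=1\ge\|\mathbf u\|$. Suppose*

$$\sqrt\rho\le\varsigma\alpha,\qquad\|\mathbb E\mathbf z\mathbf a^T-\mathbf I\|\le\varsigma,\qquad\|\mathbf e-\mathbf x_S^*/\alpha\|+h_*/\alpha\le\varsigma h .$$

*Then $X=\langle\mathbf e,\mathbf a\rangle$ and $U=\langle\mathbf u,\mathbf z\rangle$ satisfy, for all $q\in\mathcal F_h$,*

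$$|\mathbb Eq(X)-\mathbb Eq(Z)|\le\vartheta,\qquad|\mathbb E[Uq(X)]|\le\vartheta .$$

**Proof.** All $o(1)$ terms refer to $\varsigma\to0$ and are uniform over the hypotheses. Let $Y$ be an independent variable with finite variance whose characteristic function is supported on $[-1,1]$. A density proportional to $(\sin(t/4)/t)^4$ will do. Put

$$\sigma=\sqrt\varsigma\,h,\quad T^\circ=T_S/\alpha+\sigma Y,\quad \chi_A(\omega)=\mathbb Ee^{i\omega T_A/\alpha},\quad \chi^U(\omega)=\mathbb E[Ue^{i\omega T_S/\alpha}].$$

Let $p$ be the density of $T^\circ$, and let $p^U(t)=\mathbb E[U\mid T^\circ=t]\,p(t)$. Their Fourier transforms are $\chi_S$ and $\chi^U$ multiplied by $\mathbb Ee^{i\omega\sigma Y}$. Both vanish for $|\omega|>1/\sigma$.

*Low frequencies.* By Lyapunov's theorem, $\chi_S(\omega)=e^{-\omega^2/2}+o(1)$ on bounded sets. Write $U_l=\langle\mathbf u_l,\mathbf z\rangle$ and $\alpha_l=\|\mathbf x_l^*\|/\alpha\le\varsigma$. Then

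$$\chi^U=\sum_{l\subseteq S}\mathbb E[U_le^{i\omega T_l/\alpha}]\,\chi_{S\setminus l}.$$

The first factor is $i\omega\mathbb E[U_lT_l]/\alpha+O(\omega^2\|\mathbf u_l\|\alpha_l^2)$, and the second is $\chi_S+O(\omega^2\alpha_l^2)$. Since $\mathbf u\perp\mathbf e$, we have $\mathbb E[UT_S]/\alpha=O(\varsigma)$. Hence $\chi^U=o(1)$ on bounded sets.

*High frequencies.* Fix an integer $b$. For small $\varsigma$, split $S$ into $2b$ groups $A$, each with $\beta^2:=\|\mathbf x_A^*\|^2/\alpha^2\in[1/(4b),1/b]$. Condition (A3) applies to these groups. Thus $V=T_A/\|\mathbf x_A^*\|$ has variance one, and $\mathbb P(V\in I)\le M|I|$ whenever $|I|\ge\sqrt\varsigma\,\sigma/\beta$.

Let $2\sqrt b\le|\omega|\le1/\sigma$, so that $|\omega|\beta\ge1$, and put $c'=1/(24M)$. For any phase $\varphi$, the set

$$\{t\in[-2,2]:\operatorname{dist}(\omega\beta t-\varphi,2\pi\mathbb Z)\le c'\}$$

is covered by at most $3|\omega|\beta$ intervals of length $2c'/(|\omega|\beta)$. When $\sqrt\varsigma\le2c'$, it therefore has $V$-probability at most $1/4$. Also $\mathbb P(|V|>2)\le1/4$. It follows that $|\chi_A(\omega)|\le(1+\cos c')/2=:1-c$.

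Next, let $V'$ be an independent copy of $V$ and put $W=\beta(V-V')/\sigma$. Every unit interval has $W$-probability at most $M\sigma/\beta$. The Fejér kernel identity gives

$$\int_{|\omega|\le1/\sigma}|\chi_A|^2\le2\int\Big(1-\frac{\sigma|\omega|}2\Big)_+|\chi_A|^2=\frac4\sigma\,\mathbb E\frac{\sin^2W}{W^2}\lesssim\sqrt b .$$

Let $S_1$ and $S_2$ be the unions of the first and last $b$ groups. The two estimates imply

$$\int_{2\sqrt b\le|\omega|\le1/\sigma}|\chi_{S_i}|^2\lesssim\sqrt b\,(1-c)^{2b-2}\qquad(i=1,2).$$

Splitting $U$ between $S_1$ and $S_2$ shows that $|\chi_S|+|\chi^U|\lesssim|\chi_{S_1}|+|\chi_{S_2}|$.

Now let $\varsigma\to0$ and then $b\to\infty$. By Plancherel's theorem, $p$ tends to the standard normal density and $p^U$ tends to zero in $L^2$. The second moments of $T^\circ$ and $U$ are bounded, so both limits also hold in $L^1$.

*Return to $X$.* We have $\mathbb E|X-T^\circ|\lesssim\sqrt\varsigma\,h$. So with probability $1-o(1)$, $|X-T^\circ|\le\varsigma^{1/4}h$. By the $L^1$ limit, with probability $1-o(1)$, $T^\circ$ is also farther than $\varsigma^{1/4}h$ from every cell boundary. Each $q\in\mathcal F_h$ is $O(1/h)$-Lipschitz within cells. Hence $\mathbb E|q(X)-q(T^\circ)|^2=o(1)$, and both claims follow. ∎

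## Appendix B: Proof of Theorem 1

Choose the constants in the following order.

1. Take $\eta$ small in terms of $(M,d,\lambda_0)$, and set $s=4\lceil\eta^{-2}\rceil$.
2. Take $\gamma\in(0,1/2)$ so that, for all $h\le1$, the cells violating $\mathbb E\phi_c(Z)\phi_c(Z)^T\succeq2\gamma h\mathbf I$ have Gaussian mass at most $\eta^2$. This is possible because that matrix dominates the $d\times d$ Hilbert matrix times $h$ times the minimum of the normal density on the cell.
3. Take $\varsigma$ from Lemma 4 with $\vartheta=\eta^3\gamma^{3/2}$. Set $c_1=\eta\sqrt{\gamma/s}$ and $C_2=(8\sqrt s/\varsigma)^d/c_1$.
4. Take $\varepsilon_0$ sufficiently small, then $\rho_0$ sufficiently small, and finally $C_1$ sufficiently large.

Condition on the past, and write $\boldsymbol\Delta=\mathbf x^*-\boldsymbol\theta$ and $\varepsilon=\varepsilon_t$. Call the round *regular* if $\|\boldsymbol\Delta\|\le\varepsilon$ and $\varepsilon\ge C_2h_*^d$.

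In a regular round, every block has $\|\boldsymbol\theta_l\|\le\rho+\varepsilon$. The squared norms $\pi_{ij}$ of $\boldsymbol\theta$ on the grid groups therefore satisfy

$$|\pi_{ij}-s^{-2}|\le(\rho+\varepsilon)^2\le\eta s^{-2}. \tag{8}$$

For each row or column $S$, both $\|\boldsymbol\theta_S\|$ and $\alpha=\|\mathbf x_S^*\|$ lie in $[1/(2\sqrt s),2/\sqrt s]$. Moreover,

$$\|\mathbf e_S-\mathbf x_S^*/\alpha\|+h_*/\alpha\le4\sqrt s\,(\varepsilon+h_*)\le\varsigma h .$$

Here the $\varepsilon$ term uses $d\ge2$ and the smallness of $\varepsilon_0$, and the $h_*$ term uses the choice of $C_2$. Thus Lemma 4 applies, and $h\ge\varepsilon$.

**Lemma 5.** *In a regular round, run Step 2 on $S$ with a response $\tilde y$ such that $|\tilde y|\le R$ and $\mathbb E[\tilde y\mid\mathbf a_S,\mathbf z_S]=g(T_S)$. Suppose $|g^{(i)}|\le M$ for $0\le i\le d$, and $g'(0)=\lambda+O(\eta)$ with $|\lambda|\le M$. Then with probability at least $1-3e^{-K}$,*

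$$\mathbf v_S=\lambda(\mathbf I-\mathbf e_S\mathbf e_S^T)\boldsymbol\Delta_S+\mathbf b_S+\boldsymbol\zeta_S,$$

*where $\boldsymbol\zeta_S$ is an $N$-noise, $\mathbf b_S$ is supported on $S$, and*

$$\|\mathbf b_S\|\lesssim\eta\|\boldsymbol\Delta_S\|+\gamma^{-1/2}h^d+\sqrt{K/N}.$$

**Proof.** Decompose $\tilde y=g_0(X)+D+\Xi$, where

$$g_0(x)=g(\|\boldsymbol\theta_S\|x),\qquad D=g(T_S)-g_0(X),\qquad\Xi=\tilde y-g(T_S).$$

Let $\|\cdot\|_N$ denote the root mean square over the first batch. We have $|D|\le2M$ and $\mathbb ED^2\le M^2\|\boldsymbol\Delta_S\|^2$. By the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold with probability at least $1-3e^{-K}$:

- $\|D\|_N\lesssim\|\boldsymbol\Delta_S\|+\sqrt{K/N}$.
- For every interval, the empirical and true probabilities of $X$ differ by at most $2\sqrt{K/N}\le\gamma h/(2d)$.

This event depends only on the first-batch vectors $\mathbf a_{i,S}$. We work on it, and set $\boldsymbol\zeta_S=0$ outside it. In particular, every kept cell has probability at most $2h$.

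*Few points are discarded.* Let $\Lambda_c$ be the supremum of $|\mathbb Eq(X)-\mathbb Eq(Z)|$ over $q\in\mathcal F_h$ supported on cell $c$. Choosing $q$ cell by cell in Lemma 4 gives $\sum_c\Lambda_c\le\vartheta$.

The entries of $\phi_c\phi_c^T$ are monotone on the cell and take values in $[0,1]$. So if $\Lambda_c\le\gamma h/(2d)$, each entry of $\Gamma_c$ is within $\gamma h/d$ of its Gaussian counterpart. Such a cell is kept, unless it is one of the exceptional cells in the choice of $\gamma$. The cells with larger $\Lambda_c$ number at most $2d\vartheta/(\gamma h)$. Hence

$$\mathbb P(X\notin\mathcal C)\le\eta^2+d\vartheta/\gamma+\vartheta\lesssim\eta^2. \tag{9}$$

*The fit is stable.* For any first-batch data $Q=(Q_i)$, let $\hat Q$ be the piecewise polynomial fit. Least squares does not increase the empirical norm, and $\Gamma_c\succeq\gamma h\mathbf I$. So on each kept cell,

$$h\sup_c|\hat Q|^2\le\frac d{\gamma N}\sum_{i:X_i\in c}Q_i^2\le\frac{dh}\gamma\max_{i:X_i\in c}Q_i^2. \tag{10}$$

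*The fit is nearly uncorrelated with transverse directions.* Let $\mathbf u\perp\mathbf e_S$ be supported on $S$, with $\|\mathbf u\|\le1$, and put $U=\langle\mathbf u,\mathbf z\rangle$. Expectations below are over a fresh sample. Let $\Lambda_c^U$ be the supremum of $|\mathbb E[Uq(X)]|$ over $q\in\mathcal F_h$ supported on cell $c$. Lemma 4 gives $\sum_c\Lambda_c^U\le\vartheta$. On kept cells, Hölder's inequality gives $(\Lambda_c^U)^4\le(2h)^3\,\mathbb E[U^4\mathbf 1\{X\in c\}]$. Therefore

$$\sum_{\text{kept}}\frac{(\Lambda_c^U)^2}h\le\Big(\sum_c\Lambda_c^U\Big)^{2/3}\Big(\sum_{\text{kept}}\frac{(\Lambda_c^U)^4}{h^3}\Big)^{1/3}\lesssim\vartheta^{2/3}.$$

By Cauchy–Schwarz and (10), for all $Q$ and all such $\mathbf u$,

$$|\mathbb E[U\hat Q(X)]|\lesssim\vartheta^{1/3}\gamma^{-1/2}\|Q\|_N=\eta\|Q\|_N. \tag{11}$$

*The conditional mean.* Since $\mathbb E[\Xi\mid\mathbf a_S,\mathbf z_S]=0$, the mean of $\langle\mathbf u,\mathbf v_S\rangle$ given the first batch is

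$$\mathbb E[\mathbf 1_{\mathcal C}(X)U(g_0-\hat g_0)(X)]+\mathbb E[\mathbf 1_{\mathcal C}(X)UD]-\mathbb E[U\hat D(X)]-\mathbb E[U\hat\Xi(X)].$$

We bound the four terms in turn.

1. The fit reproduces polynomials of degree less than $d$. By Taylor's formula and (10), the first term is $O(\gamma^{-1/2}h^d)$.
2. By the mean value theorem,
$$|D-\lambda\langle\boldsymbol\Delta_S,\mathbf a\rangle|\lesssim|\langle\boldsymbol\Delta_S,\mathbf a\rangle|\,\big(\eta+|T_S|+|\langle\boldsymbol\theta_S,\mathbf a\rangle|\big).$$
With (5), (9) and $2/\sqrt s\le\eta$, this shows that the second term is $\lambda\langle\mathbf u,\boldsymbol\Delta_S\rangle+O(\eta\|\boldsymbol\Delta_S\|)$.
3. By (11), the third term is $O(\eta\|\boldsymbol\Delta_S\|+\sqrt{K/N})$.
4. Given the first-batch $\mathbf a_{i,S}$, the fourth term is a linear form in the independent centered variables $\Xi_i$, which are bounded by $2R$. By (11), its coefficient vector has norm $O(N^{-1/2})$. Hoeffding's inequality shows that this term defines an $N$-noise.

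The first three bounds are uniform in $\mathbf u$ and give the bound on $\mathbf b_S$. Finally, the residuals in (2) are bounded by $C'$, by (10). By (5) and Bernstein's inequality, the deviation of $\mathbf v_S$ from its conditional mean is also an $N$-noise. ∎

**One round halves the error bound.** By (A2) and (6), Lemma 5 applies with $\tilde y=y$, $g=g_{S^c}$ and $\lambda=\mu$. Suppose $\hat\lambda=\lambda+O(\eta)$, and let $\mathbf P'=\sum_{\text{columns}}\mathbf e_S\mathbf e_S^T$. The leading terms of the two sums in (3) add up to

$$\lambda(\mathbf I-\mathbf P)\boldsymbol\Delta+\lambda\mathbf P(\mathbf I-\mathbf P')\boldsymbol\Delta=\lambda(\mathbf I-\mathbf P\mathbf P')\boldsymbol\Delta .$$

In the orthonormal systems formed by the row vectors and the column vectors $\mathbf e_S$, the operator $\mathbf P\mathbf P'-\boldsymbol\theta\boldsymbol\theta^T$ has entries

$$\frac{\pi_{ij}}{\sqrt{\pi_{i\cdot}\pi_{\cdot j}}}-\sqrt{\pi_{i\cdot}\pi_{\cdot j}},$$

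where $\pi_{i\cdot}$ and $\pi_{\cdot j}$ are the row and column sums. By (8), these entries are $O(\eta/s)$, so the operator has norm $O(\eta)$. Also $|\langle\boldsymbol\theta,\boldsymbol\Delta\rangle|=\|\boldsymbol\Delta\|^2/2$. Thus $\|\mathbf P\mathbf P'\boldsymbol\Delta\|\lesssim\eta\varepsilon$.

The row biases have disjoint supports, as do the column biases. Their total contribution has norm

$$O\big(\eta\varepsilon+\sqrt{s/\gamma}\,h^d+\sqrt{sK/N}\big)=O(\eta\varepsilon).$$

The argument of $\mathcal P_G$ in (3) therefore equals $\hat\lambda\mathbf x^*+\mathbf b+\boldsymbol\zeta$, where $\|\mathbf b\|\lesssim\eta\varepsilon$ and $\boldsymbol\zeta$ is an $N$-noise. Since $\delta\le\sqrt{K/N}$, Lemma 2 gives

$$\|\mathbf x^{(t+1)}-\mathbf x^*\|\le O(\eta/\lambda_0)\,\varepsilon+C'\varepsilon/\sqrt{C_1}\le\varepsilon/2, \tag{12}$$

with probability at least $1-C'e^{-K}$.

**Initialization.** Lemma 3, (5) and (6) give $\|\mathbb E[y\mathbf z]-\mu\mathbf x^*\|\lesssim\rho_0$. By Bernstein's inequality, the sampling error is an $N_0$-noise. Lemma 2 then gives $\|\mathbf x^{(0)}-\mathbf x^*\|\le\varepsilon_0$. Since $\mathbf v'$ is independent of $\mathbf x^{(0)}$, we also have $\hat\lambda=\mu+O(\eta)$. Both statements hold with probability $1-O(e^{-K})$.

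**Completing the proof.** Let $t_*$ be the first $t$ for which either $\varepsilon_t<C_2h_*^d$ or too few samples remain. The number of samples needed through round $t$ is $O(C_1K/\varepsilon_t^2)$. Hence

$$\varepsilon_{t_*}\le C_2h_*^d+O(\sqrt{C_1K/m}).$$

By induction using (12), all rounds before $t_*$ are regular and do not trigger the stopping rule. Thus $\|\mathbf x^{(t_*)}-\mathbf x^*\|\le\varepsilon_{t_*}$. Later accepted steps have total length at most $\sum_{t\ge t_*}2\varepsilon_t=4\varepsilon_{t_*}$. This proves (4).

If $m/K$ is below a sufficiently large constant, (4) is trivial. Otherwise the total failure probability is at most $C'(\log m)e^{-K}\le\xi$. Each round costs $O(N(n+\log N))$ operations and one projection, which gives the stated complexity. ∎

## Appendix C: Proof of Theorem 2

It suffices to check the initialization and the hypotheses of Lemma 5, now with $\lambda=\nu/4\ge\lambda_0/4$.

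**Initialization.** For unit vectors $\mathbf x$ and $\mathbf u$, put $W=\langle\mathbf x,\mathbf a\rangle$ and $U=\langle\mathbf u,\mathbf z\rangle$, with block components $W_l$ and $U_l$. Since $|W-\kappa(W)|\le W^2/R$,

$$\mathbb E\langle\mathbf u,\mathbf v(\mathbf x)\rangle=\operatorname{Cov}(y,WU)+O(\rho_0).$$

Because $g_{l^c}$ is $M$-Lipschitz, $|\operatorname{Cov}(y,W_lU_l)|\lesssim\rho\|\mathbf x_l\|\|\mathbf u_l\|$.

For $l\ne l'$, let $g=g_{(l\cup l')^c}$. By (6) and $d\ge3$,

$$g(t+t')-g(t)-g(t')+g(0)=tt'\big(\nu+O(\rho+|t|+|t'|)\big).$$

The variables $W_l$ and $U_{l'}$ are centered and depend on independent blocks. Therefore

$$\mathbb E[yW_lU_{l'}]=\nu\,\mathbb E[T_lW_l]\,\mathbb E[T_{l'}U_{l'}]+O\big(\rho\|\mathbf x_l^*\|\|\mathbf x_l\|\|\mathbf x_{l'}^*\|\|\mathbf u_{l'}\|\big).$$

Sum over all pairs. Restoring the diagonal products costs $O(\rho^2)$, so

$$\|\mathbb E\mathbf v(\mathbf x)-\nu\langle\mathbf x,\mathbf x^*\rangle\mathbf x^*\|\lesssim\rho_0 .$$

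The sampling error is an $N_0$-noise. As in Appendix B, it follows that $\|\mathbf x^{(0)}-\mathbf x^*\|\le\varepsilon_0$ and $\hat\lambda=\nu/4+O(\eta)$.

**Regular rounds.** Let $B=(S\cup A)^c$. By (8), $\|\mathbf x_B^*\|^2\ge1/2$ and $\langle\boldsymbol\theta_A,\mathbf x^*\rangle=1/4+O(\eta)$. The modified response is bounded by $R$. Its conditional mean given $(\mathbf a_S,\mathbf z_S)$ is $g(T_S)$, where

$$g(t)=\mathbb E\big[g_B(t+T_A)\,\kappa(\langle\boldsymbol\theta_A,\mathbf a\rangle)\big].$$

The derivatives of $g$ up to order $d$ are bounded by $M\,\mathbb E|\langle\boldsymbol\theta_A,\mathbf a\rangle|\le M$.

Removing $\kappa$ changes $g'(0)$ by $O(\rho_0)$. Now apply Lemma 3 with $Y=g_B'(T_A)$, $U=\langle\boldsymbol\theta_A,\mathbf a\rangle$ and $q_l=g'_{(A\cup B)\setminus l}$. By (6), $q_l'(0)=\nu+O(\eta)$. Hence $g'(0)=\nu/4+O(\eta)$, and the rest of Appendix B applies unchanged. ∎

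## Appendix D: Proof of Theorem 3

**(a)** Let $n'=\lfloor n/2\rfloor$. Consider unit vectors whose first $n'$ entries equal $\sqrt{(1-\varepsilon^2)/n'}$ and whose next $n'$ entries equal $\pm\varepsilon/\sqrt{n'}$. By the Varshamov–Gilbert bound, we can choose $\lceil(Lr/4\varepsilon)^k\rceil$ of them with mutual distances in $[\varepsilon,2\varepsilon]$.

Assign these vectors to $(4\varepsilon/L)$-separated points of $B^k(r)$. The assignment is $L/2$-Lipschitz. Extend it by Kirszbraun's theorem, project onto the convex hull of the chosen vectors, and normalize. Every point of the hull has norm at least $1/2$, so the result is an $L$-Lipschitz generator.

Let $y\in\{\pm1\}$ have conditional mean $\frac12\sin(\mathbf a^T\mathbf x^*)$. Then $\mu=\frac12\mathbb E\cos(\mathbf a^T\mathbf x^*)\ge1/4$. The Kullback–Leibler divergence between any two of these models is $O(m\varepsilon^2)$. Fano's inequality gives the claim.

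**(b)** Let $N=\lceil\bar\rho^{-2}\rceil$ and $\ell=N^{-1/2}\in[\bar\rho/2,\bar\rho]$. Define

$$\mathbf v=(\ell/4,\underbrace{\ell,\dots,\ell}_{N},0,\dots,0),\qquad\mathbf v'=(\ell/4+\ell^d,\underbrace{\ell,\dots,\ell}_{N},0,\dots,0).$$

Their normalizations have entries at most $\bar\rho$ and are at least $\ell^d/2$ apart. Let the range of $G$ be an arc through both.

Put $\varphi(t)=t+\ell^d\sin(2\pi t/\ell)$. Its first $d$ derivatives are bounded in terms of $d$. For every sign vector $\mathbf a$,

$$\varphi(\langle\mathbf v,\mathbf a\rangle)=\langle\mathbf v',\mathbf a\rangle,\qquad\varphi'(\langle\mathbf v,\mathbf a\rangle)=1 .$$

Thus $y=\sin\langle\mathbf v',\mathbf a\rangle=\sin\varphi(\langle\mathbf v,\mathbf a\rangle)$ is a SIM in either direction. In both representations $\mu\ge1-\|\mathbf v'\|^2/2\ge1/4$. The two models generate identical data, which proves the claim.

**(c)** Fix a smooth, positive, standardized density $p$ that has bounded score and finite fourth moment and is constant on $[0,1]$. Fix a nonzero $\beta\in C_c^\infty(0,1)$ that is orthogonal to all quadratics and satisfies $|\beta'|\le1$. For signs $\sigma_0,\dots,\sigma_{N-1}$, put

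$$u(t)=N^{-1}\sum_c\sigma_c\,\beta(Nt-c).$$

Give the entries density $p+u$, and let $y\in\{\pm1\}$ have conditional mean $-u'(\mathbf a^T\mathbf x^*)$. For large $N$, the density is standardized and has uniformly bounded score and fourth moment. When $\mathbf x^*$ is a coordinate vector, $\mu=\int u'(p+u)'=\int(\beta')^2$.

Average the joint density of the data over uniform signs. For almost every data set, the entries in $[0,1]$ occupy distinct intervals $[c/N,(c+1)/N)$ once $N$ is large. The average then factorizes and converges to $2^{-m}\prod_{i,j}p(a_{ij})$. By Scheffé's lemma, the convergence holds in total variation.

The limit is the same for the first two coordinate vectors, which are $\sqrt2$ apart. Taking $N$ large and a generator whose range contains both completes the proof. ∎
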